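# On the Horizon Dependence of Stochastic Convex Control: A Case for Polylogarithmically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexity frees single-stage stochastic optimization from the curse of dimensionality. For sequential problems with long memory, known methods pay exponentially in the dimension, exponentially in the horizon, or a power of the horizon that grows with the accuracy. We show that all three costs can be avoided. Consider a $T$-stage problem with independent noise, whose cost is a Lipschitz convex function of the whole trajectory. We learn an $\varepsilon$-optimal nonlinear policy from $O(\varepsilon^{-7}\log^2T)$ sample paths, and compute each of its decisions with $(\varepsilon^{-1}\log T)^{O(\varepsilon^{-3/2})}$ subgradient queries, in any dimension. Consequently, a linear system with a convex ergodic cost can be controlled to any fixed accuracy in time per step that is nearly linear in its effective horizon. We also prove two lower bounds. An exponential dependence on a power of $1/\varepsilon$ is necessary, and $T^{\Omega(\varepsilon^{-2/3})}$ queries are necessary if the cost may depend arbitrarily on the noise.

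## 1 Introduction

Many problems in reinforcement learning and control ask for a sequence of decisions, each based on the noise seen so far, that minimizes a convex cost. For linear dynamics and quadratic costs, the optimal policy is linear. For other convex costs it can be very complicated, and the known ways of approaching it are expensive: (i) dynamic programming and its cutting-plane variants are exponential in the state dimension (Pereira and Pinto, 1991; Lan, 2022), (ii) scenario trees and sparse sampling are exponential in the number $T$ of stages (Kearns et al., 2002; Lan and Zhou, 2021), and (iii) nested simulation pays a power of $T$ that grows with $1/\varepsilon$ (Goldberg and Chen, 2018). Shapiro and Nemirovski (2005) argued that multistage problems are in general intractable even at moderate accuracy. For decisions with long-lasting effects, it has to our knowledge remained open whether the running time can be polynomial in both dimension and horizon, with a degree that does not depend on the accuracy.

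We answer this question affirmatively for Lipschitz costs and independent noise. At any fixed accuracy, our number of queries per decision is *polylogarithmic* in $T$ and independent of the dimension. The obstacle is that stage $t$ needs a simulation that keeps the noise before $t$ and redraws the noise from $t$ on. Thus $T$ stages appear to need $T$ simulations at every level of nesting. We construct a penalty for using future noise whose gradient can be estimated *at all stages at once* from a single, slightly perturbed scenario. The penalty misses only those parts of a plan that are very sensitive to the noise, and averaging removes these parts at little cost.

Our results bear on two bodies of work.

(i) In multistage optimization, Zhang and Jaillet (2025) and Cetin et al. (2025) run gradient methods on the space of policies and evaluate the iterates on the fly. Zhang and Jaillet need $e^{O(1/\varepsilon^2)}$ stage gradients per decision when the cost couples only consecutive decisions, and they allow dependent noise. We adopt on-the-fly evaluation. When all stages are coupled, its direct extension branches $T$ ways per iteration and costs $T^{\mathrm{poly}(1/\varepsilon)}$. We show that such a cost is unavoidable in general, and that mild stability in the noise replaces $T$ by $\log T$. Relaxing and penalizing nonanticipativity goes back to Rockafellar and Wets (1991); see also Brown et al. (2010).

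(ii) In online control with convex costs, efficient algorithms usually compete with linear or disturbance-feedback controllers (Agarwal et al., 2019; Plevrakis and Hazan, 2020). Plevrakis and Hazan motivate this restriction by the complexity of the optimal policy even for known dynamics. Polynomial decision rules (Bampou and Kuhn, 2011) are more expressive, but the degree enters the exponent of the dimension and horizon. For known dynamics, we compete with every controller of bounded second moment.

The proofs use several existing tools. These are the decomposition of Efron and Stein (1981), noise operators (Benjamini et al., 1999), the dyadic decomposition used in private counting (Dwork et al., 2010), score-function estimators (Williams, 1992), and accelerated gradient sliding (Lan, 2012, 2016). The lower bounds borrow from the sum-check protocol (Lund et al., 1992), secret sharing (Shamir, 1979), and recursive Fourier sampling (Bernstein and Vazirani, 1997).

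**Notation.** Let $[T]=\{0,\dots,T-1\}$ with $T\ge2$, and let $L=\lceil\log_2T\rceil+1$. We write $|x|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, and $\#S$ for the size of a set. For functions of the noise, $\langle v,v'\rangle=\mathbb E[v^\top v']$ and $\|v\|^2=\langle v,v\rangle$. A *$\delta$-random subset* contains each element independently with probability $\delta$. Throughout, $\varepsilon\in(0,1/2]$.

## 2 Background

### 2.1 Multistage Stochastic Convex Optimization

Let $\xi=(\xi_t)_{t\in[T]}$ consist of independent random vectors in $\mathbb R^d$. A realization of $\xi$ is a *scenario*. A *plan* is a square-integrable Borel function $v(\xi)=(v_t(\xi))_{t\in[T]}$ with $v_t\in\mathbb R^m$. It is a *policy* if each $v_t$ depends only on $\xi_0,\dots,\xi_{t-1}$.

Let $F$ be a Borel function such that $F(\xi,0)$ is integrable and each $F(\xi,\cdot)$ is convex and $1$-Lipschitz on $\mathbb R^{mT}$. We define
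$$
J(v)=\mathbb E\,F(\xi,v(\xi)),\qquad J^*=\inf\{J(v):v\text{ is a policy},\ \|v\|\le1\}.
$$
An algorithm may draw samples of $\xi$. It may also *query* a pair $(\xi,p)$ to obtain $F(\xi,p)$ and a subgradient of $F(\xi,\cdot)$ at $p$, selected in a Borel way. Randomization does not lower $J^*$, since averaging out an independent seed increases neither cost nor norm.

A $G$-Lipschitz cost with comparators of norm at most $D$ reduces to this setting through the *normalization* $F(\xi,Dv)/(GD)$. The error $\varepsilon$ then becomes $\varepsilon GD$. For an average of $T$ stage costs, $G$ scales as $T^{-1/2}$ and $D$ as $T^{1/2}$, so the error does not grow with $T$.

### 2.2 Resampling

Let $\xi'$ be an independent copy of $\xi$. For $R\subseteq[T]$, let $\xi^R$ equal $\xi'$ on $R$ and $\xi$ elsewhere. The operators $\mathsf E_t$ that integrate out $\xi_t$ are commuting orthogonal projections. Hence every square-integrable $f$ has the orthogonal decomposition
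$$
f=\sum_{S\subseteq[T]}f_S,\qquad f_S=\prod_{t\in S}(I-\mathsf E_t)\prod_{t\notin S}\mathsf E_t\,f,
$$
and for every fixed $R$,
$$
\mathbb E[f(\xi^R)\mid\xi]=\sum_{S\cap R=\emptyset}f_S(\xi).\tag{2.1}
$$
We write $v_{t,S}$ for the components of $v_t$, and use two operators on plans.

- The *smoothing* $\mathcal Sv=\mathbb E[v(\xi^R)\mid\xi]$, where $R$ is $\delta$-random, multiplies $v_{t,S}$ by $(1-\delta)^{\#S}$.
- The *projection onto policies* $(\Pi v)_t=\mathbb E[v_t\mid\xi_0,\dots,\xi_{t-1}]$ deletes $v_{t,S}$ exactly when $S$ meets $\{t,\dots,T-1\}$.

### 2.3 Linear Control with Convex Cost

Consider the known system
$$
x_{t+1}=A_tx_t+B_tu_t+\xi_t,\qquad x_0=0,\qquad z_t=(x_t,u_t)\in\mathbb R^{d+m}.
$$
The disturbances are independent, centered, and square-integrable, and their laws are available through samples. A *controller* is any randomized, history-dependent rule for choosing $u_t$. It can recover past disturbances from the observed states.

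In the *episodic* problem, the cost is a convex $G$-Lipschitz function $f$ of $z=(z_t)_{t\in[T]}$. In the *ergodic* problem, $(A_t,B_t)=(A,B)$ is stabilizable, the disturbances are i.i.d., and a controller $\pi$ has cost
$$
\mathcal J(\pi)=\limsup_{T'\to\infty}\frac1{T'}\sum_{t<T'}\mathbb E\,c(z_t),
$$
where $c$ is convex and $G$-Lipschitz.

## 3 Dyadic Resampling Algorithm

We construct the penalty in §3.1, minimize the penalized cost in §3.2, and turn to control in §3.3.

### 3.1 A Penalty for Anticipation

For $\ell\in\{0,\dots,L-1\}$, the *blocks of level $\ell$* are the nonempty sets $[i2^\ell,(i+1)2^\ell)\cap[T]$. By the binary expansion of $2^{L-1}-t$, the suffix $\{t,\dots,T-1\}$ is a disjoint union of blocks, at most one from each level. Let $I_{t,\ell}$ be its block of level $\ell$, or $\emptyset$ if there is none.

Fix $\delta\in(0,1)$. A *probe* consists of a uniformly random level $\ell$, a $\delta$-random set $\mathcal B$ of blocks of that level, an independent $\delta$-random set $R_0\subseteq[T]$, and an independent sample $\xi'$. Let $R$ be the union of $R_0$ and the blocks in $\mathcal B$. We define
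$$
\chi_t=L\cdot\mathbf 1\{I_{t,\ell}\ne\emptyset\}\cdot\Bigl(1-\frac{\mathbf 1\{I_{t,\ell}\in\mathcal B\}}{\delta}\Bigr),\qquad(\widehat{\mathcal W}v)_t(\xi)=\chi_t\cdot v_t(\xi^R).
$$
All $T$ entries use the same scenario $\xi^R$. Let $\mathcal Wv$ be the expectation of $\widehat{\mathcal W}v$ over the probe.

**Lemma 3.1.** *The operator $\mathcal W$ is self-adjoint, satisfies $0\preceq\mathcal W\preceq\delta^{-1}I$, and vanishes on policies. Moreover, every plan $v$ satisfies*
$$
\|\mathcal Sv-\Pi\mathcal Sv\|^2\le\langle v,\mathcal Wv\rangle,\qquad\mathbb E\|\widehat{\mathcal W}v\|^2\le L^2\delta^{-1}\|v\|^2.
$$

*Proof.* The proof is given in §A.1. ∎

The horizon enters only through the variance bound. It therefore affects the batch size of a gradient method, but not its number of iterations.

### 3.2 On-the-Fly Minimization

We set
$$
\eta=\frac\varepsilon6,\quad\beta=\frac1{\eta\delta},\quad N=\Bigl\lceil\frac2{\eta\sqrt\delta}\Bigr\rceil,\quad b=\Bigl\lceil\frac{L^2}{\eta^5\sqrt\delta}\Bigr\rceil,\quad n=\Bigl\lceil\frac{64}{\eta^2}\Bigr\rceil,\quad\theta_k=\frac2{k+1},\quad\mu_k=\frac{4\beta}k.
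$$
Let $\mathbb B\subset\mathbb R^{mT}$ be the ball of radius $1/\eta$ about the origin, and let $\mathrm{Proj}$ be the projection onto it. We apply $N$ steps of an accelerated stochastic method to
$$
\Phi(v)=J(v)+h(v),\qquad h(v)=\frac1{2\eta}\langle v,\mathcal Wv\rangle,
$$
over all $\mathbb B$-valued plans. The iterates are functions of $\xi$ and are never stored. Algorithm 2 evaluates them at a given scenario, and Algorithm 1 turns the final average into a policy.

**Algorithm 1: Dyadic Resampling Policy**

1. Draw $N$ independent batches of $b$ probes. Draw also $b$ independent pairs $(R_i,\xi'_i)$, each a $\delta$-random subset of $[T]$ and a sample of $\xi$. Keep all of these fixed.
2. At stage $t$, for each $i\le b$, form the scenario that equals $\xi_i'$ on $R_i\cup\{t,\dots,T-1\}$ and the observed noise elsewhere. Call $\mathrm{Eval}(N,\cdot)$ on it, and keep entry $t$ of the second output.
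3. Play the average $\hat v_t$ of these $b$ vectors.

**Algorithm 2: $\mathrm{Eval}(k,\xi)$**

1. If $k=0$, return $(0,0)$. Otherwise set $(v,\bar v)=\mathrm{Eval}(k-1,\xi)$.
2. For each probe in batch $k$, compute $(v',\bar v')=\mathrm{Eval}(k-1,\xi^R)$. Form the vector with entries $\chi_t\cdot[(1-\theta_k)\bar v'_t+\theta_kv'_t]/\eta$. Let $g$ be the average of these $b$ vectors.
3. Set $p_0=\mathrm{Proj}(v-g/\mu_k)$. For $j=1,\dots,n$, query a subgradient $s_j$ of $F(\xi,\cdot)$ at $p_{j-1}$, and set
$$p_j=\mathrm{Proj}\bigl(v-(g+\bar s_j)/\mu_k\bigr),\qquad\bar s_j=(s_1+\dots+s_j)/j.$$
4. Set $\tilde v=(p_1+\dots+p_n)/n$, and return $\bigl(p_n,\ (1-\theta_k)\bar v+\theta_k\tilde v\bigr)$.

### 3.3 Extension to Linear Control

As a function of the actions, the cost may have a Lipschitz constant that grows with the horizon. We remove this growth by a change of variables from the linear quadratic regulator. Let
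$$
\Lambda_t=I+B_t^\top P_{t+1}B_t,\quad K_t=\Lambda_t^{-1}B_t^\top P_{t+1}A_t,\quad P_t=I+A_t^\top P_{t+1}A_t-K_t^\top\Lambda_tK_t.
$$
We take $v_t=\Lambda_t^{1/2}(u_t+K_tx_t)$ as the decision. The classical completion of squares (Anderson and Moore, 2007) gives
$$
|z_t|^2+|A_tx_t+B_tu_t|^2_{P_{t+1}}=|x_t|^2_{P_t}+|v_t|^2.\tag{3.1}
$$

In the episodic problem we set $P_T=0$. The trajectory $z$ is linear in $(\xi,v)$, and we run Algorithm 1 on the normalized cost $f(z)$.

In the ergodic problem we use the stationary solution $P\succeq I$ of the recursion, which exists by stabilizability. Its largest eigenvalue $H$ is the *effective horizon*. We divide time into epochs of length $T=\lceil64H/\varepsilon^2\rceil$. In each epoch, we choose $v$ by running Algorithm 1 on the disturbances of that epoch, with the normalized version of
$$
F_{\rm ep}(\xi,v)=\frac1T\sum_{t<T}c(z_t^0)+\frac{2G}{\sqrt T}\,|x_T^0|_P.\tag{3.2}
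$$
Here $(z^0,x_T^0)$ is the trajectory that $(\xi,v)$ generates from the zero state. The action is $u_t=-Kx_t+\Lambda^{-1/2}v_t$, where $x_t$ is the true state.

## 4 Theoretical Results

Our only further requirement is that smoothing a plan does not cost much.

**Assumption 4.1 (Stability).** *Every $\mathbb B$-valued plan satisfies $J(\mathcal Sv)\le J(v)+\eta$.*

This holds with $\delta$ independent of $T$ in several standard situations. One is when $\xi$ is square-integrable and some linear map $M$ satisfies
$$
|F(\xi,p)-F(\tilde\xi,p)|\le|M(\xi-\tilde\xi)|\ \text{ for all }\xi,\tilde\xi,p,\qquad\mathbb E|M(\xi-\mathbb E\xi)|^2\le1.\tag{4.1}
$$

**Proposition 4.2.** *Assumption 4.1 holds*

*(i) with $\delta=\eta$, if (4.1) holds and $F$ is jointly convex;*

*(ii) with $\delta=\eta^2/2$, if (4.1) holds;*

*(iii) with $\delta=\eta$, if changing any one $\xi_t$ changes $F$ by at most $1/T$.*

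*Proof.* The proof is given in §A.2. ∎

Condition (4.1) requires no decay of memory. For example, it holds for Lipschitz functionals of a random walk with increments of variance $1/T$, where $(M\xi)_t=T^{-1/2}\sum_{s<t}\xi_s$.

**Theorem 4.3 (Polylogarithmic query complexity).** *Under Assumption 4.1, Algorithm 1 defines a policy $\hat v$ with*
$$\mathbb E\,J(\hat v)\le J^*+\varepsilon.$$
*It draws $(N+1)b$ samples of $\xi$ in total, and makes at most $n(b+1)^N$ queries per decision. In cases (i) and (iii) of Proposition 4.2, these numbers are*
$$
O(L^2\varepsilon^{-7})\qquad\text{and}\qquad(L/\varepsilon)^{O(\varepsilon^{-3/2})}.
$$
*In case (ii), they are $O(L^2\varepsilon^{-8})$ and $(L/\varepsilon)^{O(\varepsilon^{-2})}$.*

*Proof.* The proof is given in §5.1. ∎

Neither bound depends on $d$, on $m$, or on the support of the noise. The remaining arithmetic per decision is $T(d+m)$ times a quantity of the same form as the query bound. Since $L^a\le(2a)^ae^{L/2}$, the query bound in case (i) is also at most $T\cdot\exp(O(\varepsilon^{-3/2}\log(1/\varepsilon)))$. Thus the accuracy does not enter the exponent of $T$.

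**Theorem 4.4 (Control against nonlinear controllers).** *Fix $D>0$, and consider the controller $\hat\pi$ of §3.3.*

*(a) In the episodic problem, $\mathbb Ef(z^{\hat\pi})\le\mathbb Ef(z^\pi)+\varepsilon GD$ for every controller $\pi$ with $\mathbb E|z^\pi|^2\le D^2$. Each action uses $(L/\varepsilon)^{O(\varepsilon^{-3/2})}$ subgradients of $f$.*

*(b) In the ergodic problem, run Algorithm 1 with accuracy $\varepsilon/12$. Then $\mathcal J(\hat\pi)\le\mathcal J(\pi)+\varepsilon GD$ for every controller $\pi$ with $\limsup_{T'}\frac1{T'}\sum_{t<T'}\mathbb E|z_t^\pi|^2\le D^2$. Each action uses*
$$H\cdot\bigl(\varepsilon^{-1}\log_2(2H)\bigr)^{O(\varepsilon^{-3/2})}$$
*subgradients of $c$, and $(d+m)^2$ times a quantity of this form in arithmetic operations.*

*Proof.* The proof is given in §5.2. ∎

Part (a) needs no assumption on the matrices $A_t$ and $B_t$. We next show that neither the exponential dependence on the accuracy nor Assumption 4.1 can be dropped.

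**Theorem 4.5 (Lower bounds).** *Let $\varepsilon\le1/74$ and $k=\lfloor(74\varepsilon)^{-2/3}\rfloor$. Consider a randomized algorithm that knows the law of $\xi$, makes at most $Q$ queries before its first decision, and guarantees $\mathbb EJ(\hat v)\le J^*+\varepsilon$ in every dimension.*

*(a) If the guarantee holds for all jointly convex costs satisfying (4.1) with $T=k+1$, then $Q\ge2^k$.*

*(b) If it holds for all costs in §2.1, and $T$ is large enough in terms of $\varepsilon$, then $Q\ge T^{k/2}$.*

*Proof.* The proof is given in §5.3. ∎

## 5 Proofs of the Main Results

This section proves the three theorems. Auxiliary statements are proved in the appendix.

### 5.1 Proof of Theorem 4.3

The proof has three steps. We convert a plan with small $\Phi$ into a good policy, show that Algorithm 2 makes $\Phi$ small, and then account for sampling and queries.

**Step 1.** Let $v$ be a $\mathbb B$-valued plan. By the Lipschitz property, Assumption 4.1, and Lemma 3.1,
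$$
J(\Pi\mathcal Sv)\le J(\mathcal Sv)+\|\mathcal Sv-\Pi\mathcal Sv\|\le J(v)+\eta+\langle v,\mathcal Wv\rangle^{1/2}\le\Phi(v)+\tfrac32\eta.\tag{5.1}
$$
The last inequality uses $\sqrt a\le a/(2\eta)+\eta/2$.

Now fix a policy $v^*$ with $\|v^*\|\le1$, and define
$$
v_t^\circ=v_t^*\cdot\mathbf 1\Bigl\{\sum_{s\le t}|v_s^*|^2\le\eta^{-2}\Bigr\}.
$$
Then $v^\circ$ is a $\mathbb B$-valued policy with $\|v^\circ\|\le1$ and $h(v^\circ)=0$. Moreover,
$$
J(v^\circ)\le J(v^*)+\mathbb E\bigl[|v^*|\cdot\mathbf 1\{|v^*|>1/\eta\}\bigr]\le J(v^*)+\eta.\tag{5.2}
$$

**Step 2.** We use the following guarantee for the inner loop, which is a form of gradient sliding (Lan, 2016).

**Lemma 5.1.** *In Algorithm 2, every $p\in\mathbb B$ satisfies*
$$
F(\xi,\tilde v)+g^\top(\tilde v-p)+\frac{\mu_k}2|\tilde v-v|^2\le F(\xi,p)+\frac{\mu_k}2\bigl(|p-v|^2-|p-p_n|^2\bigr)+\frac\eta{\mu_k}.
$$

*Proof.* The proof is given in §A.3. ∎

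Let $(v_k,\bar v_k)$ be the output of $\mathrm{Eval}(k,\cdot)$, and let $g_k$ and $\tilde v_k$ be its internal vectors, all viewed as functions of $\xi$. The plans $v_k,\bar v_k,\tilde v_k$ are $\mathbb B$-valued and depend only on the first $k$ batches. Put
$$
y_k=(1-\theta_k)\bar v_{k-1}+\theta_kv_{k-1},\qquad e_k=g_k-\nabla h(y_k).
$$
Given the first $k-1$ batches, $g_k$ is an average of $b$ independent copies of $\widehat{\mathcal W}y_k/\eta$. Hence $e_k$ has conditional mean zero, and Lemma 3.1 gives
$$
\mathbb E\|e_k\|^2\le\frac{L^2}{\eta^4\delta b}\le\frac\eta{\sqrt\delta}.\tag{5.3}
$$

By the same lemma, $h$ is convex and $\beta$-smooth. Let $h_k\le h$ be its affine tangent at $y_k$. We have $\bar v_k-y_k=\theta_k(\tilde v_k-v_{k-1})$ and $\beta\theta_k\le\mu_k/2$. Smoothness of $h$ and convexity of $J$ therefore give
$$
\Phi(\bar v_k)\le(1-\theta_k)\Phi(\bar v_{k-1})+\theta_k\Bigl[J(\tilde v_k)+h_k(\tilde v_k)+\frac{\mu_k}4\|\tilde v_k-v_{k-1}\|^2\Bigr].\tag{5.4}
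$$
Since $h_k(v^\circ)\le0$, we have $h_k(\tilde v_k)\le\langle g_k-e_k,\tilde v_k-v^\circ\rangle$. Apply Lemma 5.1 with $p=v^\circ(\xi)$ and integrate over $\xi$. With $\Delta_k=\|v^\circ-v_k\|^2$, the bracket in (5.4) is at most
$$
J(v^\circ)+\frac{\mu_k}2(\Delta_{k-1}-\Delta_k)+\frac\eta{\mu_k}+\langle e_k,v^\circ-\tilde v_k\rangle-\frac{\mu_k}4\|\tilde v_k-v_{k-1}\|^2.
$$
By Young's inequality, the last two terms are at most $\langle e_k,v^\circ-v_{k-1}\rangle+\|e_k\|^2/\mu_k$. The inner product has mean zero.

Let $\Gamma_k=\mathbb E\Phi(\bar v_k)-J(v^\circ)$. Multiplying (5.4) by $k(k+1)/2$, taking expectations, and using (5.3), we obtain
$$
\frac{k(k+1)}2\Gamma_k\le\frac{(k-1)k}2\Gamma_{k-1}+2\beta\,\mathbb E(\Delta_{k-1}-\Delta_k)+\frac{k^2}{4\beta}\cdot\frac{2\eta}{\sqrt\delta}.
$$
We sum over $k\le N$ and use $\Delta_0\le1$ and $\sum_{k\le N}k^2\le N^2(N+1)/2$. Since $2\le N\eta\sqrt\delta\le3$, this yields
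$$
\Gamma_N\le\frac{4\beta}{N^2}+\frac{N\eta}{2\beta\sqrt\delta}\le\eta+\tfrac32\eta.\tag{5.5}
$$

**Step 3.** The decision $\hat v_t$ uses only $\xi_0,\dots,\xi_{t-1}$, so $\hat v$ is a policy. Given the probes, it is an average of $b$ independent plans. By (2.1), each has mean $\Pi\mathcal S\bar v_N$. Each has expected squared norm $\|\bar v_N\|^2\le\eta^{-2}$, because resampling preserves the law of $\xi$. Thus
$$
\mathbb E\|\hat v-\Pi\mathcal S\bar v_N\|\le\frac1{\eta\sqrt b}\le\eta.
$$
Together with (5.1), (5.5), and (5.2), this gives
$$
\mathbb EJ(\hat v)\le\mathbb E\Phi(\bar v_N)+\tfrac52\eta\le J(v^\circ)+5\eta\le J(v^*)+\varepsilon.
$$
We now take the infimum over $v^*$.

Finally, the number $C_k$ of queries made by $\mathrm{Eval}(k,\cdot)$ satisfies $C_0=0$ and $C_k=(b+1)C_{k-1}+n$. One decision therefore uses $bC_N\le n(b+1)^N$ queries. The stated rates follow by substituting the values of $\delta$. ∎

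### 5.2 Proof of Theorem 4.4

**Step 1.** We first treat the episodic problem. Write $z=Mz_\xi+Vv$ with $z_\xi=\xi$ and linear maps $M,V$. Summing (3.1) over $t$ with $\xi=0$ shows that $|Vv|=|v|$.

For any controller with finite second moments, $\xi_t$ is centered and independent of $z_t$. Summing (3.1) in expectation therefore gives
$$
\mathbb E|z|^2+\mathbb E|x_T|^2_{P_T}=\mathbb E|x_0|_{P_0}^2+\sum_{t<T}\mathbb E|\xi_t|^2_{P_{t+1}}+\mathbb E|v|^2.\tag{5.6}
$$
Here $x_0=0$ and $P_T=0$, and taking $v=0$ identifies the sum with $\mathbb E|M\xi|^2$. The comparator thus satisfies $\mathbb E|M\xi|^2+\mathbb E|v^\pi|^2\le D^2$.

It follows that $f(M\xi+DVv)/(GD)$ is jointly convex, is $1$-Lipschitz in $v$, and satisfies (4.1) with the map $M/D$. Moreover, $v^\pi/D$ is a randomized policy of norm at most one. Part (a) follows from Theorem 4.3.

**Step 2.** We now bound the ergodic cost of $\hat\pi$ by the epoch cost. With $\xi=v=0$, identity (3.1) gives
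$$|x_{t+1}|_P^2=|x_t|_P^2-|z_t|^2\le(1-1/H)|x_t|_P^2.$$
By linearity, starting an epoch at $x$ instead of zero adds a free response to the trajectory. This response has $\sum_t|z_t|^2\le|x|_P^2$, so it changes the average cost of the epoch by at most $G|x|_P/\sqrt T$. Since $T\ge2H$, its final state has $P$-norm at most $|x|_P/2$.

Let $X_j$ be the state of $\hat\pi$ at the start of epoch $j$. The zero-state trajectories of all epochs have the same law, so
$$\mathbb E|X_{j+1}|_P\le\tfrac12\mathbb E|X_j|_P+\mathbb E|x_T^0|_P.$$
As $X_0=0$, we get $\mathbb E|X_j|_P\le2\,\mathbb E|x_T^0|_P$ for all $j$. By (3.2),
$$
\mathcal J(\hat\pi)\le\mathbb EF_{\rm ep}(\xi,\hat v).\tag{5.7}
$$

**Step 3.** It remains to turn $\pi$ into a comparator for one epoch. Let $\tau$ be independent and uniform on $[T']$. Let $\xi$ and $v^\pi$ be the disturbances and transformed actions of $\pi$ at times $\tau,\dots,\tau+T-1$. These disturbances have the law of an epoch and are independent of $\tau$ and of the earlier history. Hence $v^\pi$ is a randomized policy.

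As $T'\to\infty$, each fixed $t$ satisfies $\mathbb E|z_{\tau+t}|^2\le D^2+o(1)$ and $\mathbb Ec(z_{\tau+t})\le\mathcal J(\pi)+o(1)$. Subtracting the free response of $x_\tau$ gives
$$
\mathbb EF_{\rm ep}(\xi,v^\pi)\le\mathcal J(\pi)+\frac{2G}{\sqrt T}\,\mathbb E\bigl(|x_\tau|_P+|x_{\tau+T}|_P\bigr)+o(1)\le\mathcal J(\pi)+\frac{\varepsilon GD}2+o(1),\tag{5.8}
$$
where we used $|x|_P^2\le H|x|^2$ and $T\ge64H/\varepsilon^2$.

As in Step 1, we have $(z^0,P^{1/2}x_T^0)=M\xi+Vv$ with $V$ an isometry. Applying (5.6) to the window that starts at $\tau$ gives, for large $T'$,
$$
\mathbb E|M\xi|^2+\mathbb E|v^\pi|^2\le(T+H)D^2+o(1)\le(2D\sqrt T)^2.
$$
The cost $F_{\rm ep}$ is a convex $(3G/\sqrt T)$-Lipschitz function of $M\xi+Vv$. We normalize it with the constants $3G/\sqrt T$ and $2D\sqrt T$. Theorem 4.3 with accuracy $\varepsilon/12$ then gives an excess cost of at most $\varepsilon GD/2$ over $v^\pi$. Combining this with (5.7) and (5.8) proves the bound in part (b).

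A subgradient of $F_{\rm ep}$ is obtained by one forward and one backward pass through the dynamics. This takes $T$ subgradients of $c$ and $O(T(d+m)^2)$ operations, which gives the stated complexity. ∎

### 5.3 Proof of Theorem 4.5

We hide a secret in the scenario tree so that few queries reveal nothing about it, while every good policy must name it at the first stage.

**Step 1.** Fix a prime $q\in[20k,40k]$, and let $\mathbb F$ be the field with $q$ elements. For $j=1,\dots,k$, we use a linear subspace $\mathcal C_j\subseteq\mathbb F^{m_{j-1}}\times\mathbb F^{m_j}$ with the following properties for an integer $\kappa\ge0$.

- (S1) If $(s,w),(s',w')\in\mathcal C_j$ and $s\ne s'$, then $w$ and $w'$ agree in at most a fraction $6/q$ of the positions.
- (S2) For every $s$ and every set of at most $\kappa$ positions, some $(s,w)\in\mathcal C_j$ has $w=0$ on that set.

For part (a), take $\kappa=0$, $m_j=1$, and $\mathcal C_j=\{(s,s)\}$. For part (b), we use the following lemma.

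**Lemma 5.2.** *For every $\kappa\ge1$, such subspaces exist with $m_j=5\kappa q^{2j}$.*

*Proof.* The proof is given in §A.4. ∎

There is an initial stage without noise, followed by $k$ rounds. Round $j$ has stages $(j,i)$ for $i\le m_j$. The noise $r_{j,i}$ is uniform on $\mathbb F\setminus\{0\}$ and is encoded as a standard basis vector.

The hidden data consist of the following.

- A secret $s_0\in\mathbb F^{m_0}$.
- For each round $j$ and each outcome of the earlier rounds, a word $w_j$ with $(s_{j-1},w_j)\in\mathcal C_j$.
- For each stage $(j,i)$ and each outcome of the earlier stages, a slope $a_{j,i}\in\mathbb F$.

The later secrets are defined by $s_{j,i}=w_{j,i}+a_{j,i}r_{j,i}$. The data form a vector space over $\mathbb F$, from which we draw uniformly. For each scenario $r$, the final secret $s_k(r)$ is linear in the data.

We claim that for every $s$ and every set $Z$ of fewer than $(\kappa+2)^k$ scenarios, there are data with $s_0=s$ and $s_k=0$ on $Z$. We use induction on the number of remaining rounds. With no rounds, $Z$ is empty.

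Otherwise, call an outcome of the first round *heavy* if at least $(\kappa+2)^{k-1}$ members of $Z$ extend it. There are at most $\kappa+1$ heavy outcomes, so their prefix tree has at most $\kappa$ branching nodes. By (S2), choose $w_1$ to vanish at the positions of these nodes, and give these nodes slope zero. At a node in position $i$ with a single child $\rho$, choose the slope $-w_{1,i}/\rho$. Then $s_1=0$ on all heavy outcomes, and we set all data below them to zero. Below every other outcome, we apply the induction hypothesis. This proves the claim.

After fewer than $(\kappa+2)^k$ adaptive evaluations of $s_k$, the data are uniform on the affine subspace consistent with the answers. By the claim, $s_0$ is then still uniform.

**Step 2.** We now define the cost. The initial decision is $p_0\in\mathbb R^{\mathbb F}$, padded with unused coordinates. The decision at stage $(j,i)$ is $p_{j,i}/\sqrt{m_j}$, where $p_{j,i}\in\mathbb R^{\mathbb F\times\mathbb F}$. Let $\mathcal U$ be the set of decision vectors in which $p_0$ is a probability vector and each $p_{j,i}$ is a convex combination of indicators of graphs of affine maps $\mathbb F\to\mathbb F$.

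Let $\gamma_0(s)$ be the value of $p_0$ at the first entry of $s$. For $j\ge1$, put
$$
\alpha_j(w)=\frac1{m_j}\sum_ip_{j,i}(0,w_i),\qquad\gamma_j(s)=\frac1{m_j}\sum_ip_{j,i}(r_{j,i},s_i),
$$
and define
$$
F_0(r,v)=\sum_{j=1}^k\max_{(s,w)\in\mathcal C_j}\bigl[\alpha_j(w)-\gamma_{j-1}(s)\bigr]+\bigl[1-\gamma_k(s_k(r))\bigr].\tag{5.9}
$$
Each $\alpha_j$ and $\gamma_j$ is a linear functional of norm one in the decisions of round $j$. Hence $F_0$ is convex and $2\sqrt{k+1}$-Lipschitz in $v$.

Let $F=F_0+2\sqrt{k+1}\cdot\mathrm{dist}(v,\mathcal U)$, which is $G$-Lipschitz for $G=4\sqrt{k+1}$. Set $F=0$ off the support of the noise, and let the oracle return the subgradient of least norm. Each query can then be answered with one evaluation of $s_k$.

Consider the policy that puts $p_0$ on the first entry of $s_0$ and plays the graph of $\rho\mapsto w_{j,i}+a_{j,i}\rho$ at stage $(j,i)$. Its norm is $D=\sqrt{1+kq}$. For this policy, the last term of (5.9) vanishes. In the $j$-th maximum, a pair with $s=s_{j-1}$ contributes at most zero, and any other pair contributes at most $6/q$ by (S1). Its cost is thus at most $6k/q\le0.3$.

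Now consider any policy. Projection onto $\mathcal U$ acts stage by stage and does not increase $F$, so we may assume that the policy takes values in $\mathcal U$. Choosing the true pair in each maximum gives
$$
F_0\ge1-\gamma_0(s_0)+\sum_{j=1}^k\bigl[\alpha_j(w_j)-\gamma_j(s_j)\bigr].
$$
An affine map that differs from the true one at zero agrees with it in at most one point. Since $r_{j,i}$ is drawn after $p_{j,i}$ is chosen, it follows that $\mathbb E\gamma_j(s_j)\le\mathbb E\alpha_j(w_j)+1/(q-1)$.

If $Q<(\kappa+2)^k$, then Step 1 gives $\mathbb E\gamma_0(s_0)=1/q$. The expected cost, averaged over the data, is then at least $1-1/q-k/(q-1)>0.8$. As $GD\le37k^{3/2}$, the normalized excess cost on some instance exceeds $1/(74k^{3/2})\ge\varepsilon$. Therefore $Q\ge(\kappa+2)^k$.

For part (b), take $\kappa=\lceil\sqrt T\rceil$. The construction has at most $10\kappa q^{2k}$ stages, which is at most $T$ for large $T$. Padding with unused stages gives $Q\ge T^{k/2}$.

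**Step 3.** For part (a), we extend the cost to a jointly convex function of $v$ and $\xi_1,\dots,\xi_k\in\mathbb R^{\mathbb F\setminus\{0\}}$. Here $m_j=1$, so we drop the index $i$. Put $\psi(r)=\sum_j(\xi_j(r_j)-1)$. In (5.9), replace the $j$-th term, for $j\ge2$, by
$$
\max_{s,\ \rho\ne0}\bigl[p_j(0,s)-p_{j-1}(\rho,s)+\xi_{j-1}(\rho)-1\bigr].
$$
Replace the last term by the larger of
$$
\max_r\bigl[1-p_k(r_k,s_k(r))+2\psi(r)\bigr]\qquad\text{and}\qquad\max_{\rho,s}\bigl[1-p_k(\rho,s)\bigr]+\max_{r\ne r'}\bigl[\psi(r)+\psi(r')\bigr].
$$
The new $F_0$ is a maximum of affine functions of $(\xi,v)$. It is $2\sqrt{k+1}$-Lipschitz in $v$ and $3\sqrt k$-Lipschitz in $\xi$. We add the same distance term, now for all $\xi$. Since $\mathbb E|\xi-\mathbb E\xi|^2\le k$ and $3k\le GD$, the normalized cost satisfies (4.1).

When $\xi$ is a scenario and $v\in\mathcal U$, the original terms are nonnegative and all added candidates are nonpositive. The cost is therefore unchanged there.

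For arbitrary $\xi$, any $r$ that is not the unique maximizer of $\psi$ is dominated by the second expression, which does not involve the data. A query thus still needs only one evaluation of $s_k$. Step 2 applies with $\kappa=0$ and gives $Q\ge2^k$. ∎

## 6 Conclusion

We have shown that multistage convex problems that are stable under resampling of the noise can be solved to any fixed accuracy with polylogarithmically many samples and queries per decision, in any dimension. For linear systems with convex ergodic costs, this gives a near-optimal nonlinear controller whose time per step is nearly linear in the effective horizon.

The guarantee is additive, and its constants are far from practical. The exponent of $1/\varepsilon$ in the exponential dependence lies between $2/3$ and $3/2$, and we do not know whether the factors of $\log T$ are needed. Another direction is to combine dyadic resampling with system identification when the dynamics are unknown.

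## A Proofs of the Auxiliary Results

### A.1 Proof of Lemma 3.1

By (2.1), $\mathcal W$ multiplies $v_{t,S}$ by $\lambda_{t,S}=\mathbb E[\chi_t\cdot\mathbf 1\{R\cap S=\emptyset\}]$. In particular, it is self-adjoint. Condition on the level $\ell$, and let $\nu_\ell(S)\le\#S$ be the number of blocks of that level that meet $S$.

If $I_{t,\ell}\cap S=\emptyset$, then $\chi_t$ has mean zero and is independent of the event $R\cap S=\emptyset$. If $I_{t,\ell}\cap S\ne\emptyset$, then that event forces $\chi_t=L$, and it has probability $(1-\delta)^{\#S+\nu_\ell(S)}$. Averaging over $\ell$ gives
$$
\lambda_{t,S}=\sum_{\ell:\ I_{t,\ell}\cap S\ne\emptyset}(1-\delta)^{\#S+\nu_\ell(S)}.
$$
The blocks $I_{t,\ell}$ are disjoint, so the sum has at most $\#S$ terms. Hence $0\le\lambda_{t,S}\le\#S\cdot(1-\delta)^{\#S}\le1/\delta$.

If $S$ misses $\{t,\dots,T-1\}$, the sum is empty, so $\mathcal W$ vanishes on policies. Otherwise $\lambda_{t,S}\ge(1-\delta)^{2\#S}$. Therefore
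$$
\|\mathcal Sv-\Pi\mathcal Sv\|^2=\sum_t\ \sum_{S\cap\{t,\dots,T-1\}\ne\emptyset}(1-\delta)^{2\#S}\|v_{t,S}\|^2\le\langle v,\mathcal Wv\rangle.
$$

Finally, given $(\ell,\mathcal B,R_0)$, the scenario $\xi^R$ has the law of $\xi$. Thus $\mathbb E\|\widehat{\mathcal W}v\|^2=\sum_t\mathbb E[\chi_t^2]\cdot\|v_t\|^2$, and $\mathbb E[\chi_t^2]\le L^2(1-\delta)/\delta$. ∎

### A.2 Proof of Proposition 4.2

In case (i), we have $\mathbb E[\xi^R\mid\xi]=\xi-\delta(\xi-\mathbb E\xi)$. Jensen's inequality gives
$$
\mathbb EF\bigl(\xi-\delta(\xi-\mathbb E\xi),\mathcal Sv(\xi)\bigr)\le\mathbb EF(\xi^R,v(\xi^R))=J(v).
$$
By (4.1), replacing the first argument on the left by $\xi$ adds at most $\delta$.

In the other cases, convexity in the decisions gives
$$
J(\mathcal Sv)\le\mathbb EF(\xi,v(\xi^R))\le J(v)+\mathbb E\bigl|F(\xi,v(\xi^R))-F(\xi^R,v(\xi^R))\bigr|.
$$
In case (ii), $M(\xi-\xi^R)$ is a sum of $T$ independent centered terms, and its second moment is $2\delta\,\mathbb E|M(\xi-\mathbb E\xi)|^2$. The last term is thus at most $\sqrt{2\delta}=\eta$. In case (iii), it is at most $\mathbb E[\#R]/T=\delta$. ∎

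### A.3 Proof of Lemma 5.1

Write $\mu=\mu_k$, suppress $\xi$, and let $\varphi(p)=F(p)+g^\top p+\frac\mu2|p-v|^2$. Let $\varphi_j\le\varphi$ be obtained by replacing $F(p)$ with $F(p_{j-1})+s_j^\top(p-p_{j-1})$. The point $p_j$ minimizes $\varphi_1+\dots+\varphi_j$ over $\mathbb B$. By induction on $n$, and then by strong convexity,
$$
\sum_{j\le n}\varphi_j(p_j)\le\sum_{j\le n}\varphi_j(p_n)\le n\varphi(p)-\frac{n\mu}2|p-p_n|^2.
$$
Set $\bar s_0=0$. Since $F$ is $1$-Lipschitz and projections are nonexpansive,
$$
\varphi(p_j)-\varphi_j(p_j)\le2|p_j-p_{j-1}|\le\frac{2|\bar s_j-\bar s_{j-1}|}\mu\le\frac4{j\mu}.
$$
We average over $j$ and use the convexity of $\varphi$ and the bound $\sum_{j\le n}1/j\le2\sqrt n$. This gives
$$
\varphi(\tilde v)\le\varphi(p)-\frac\mu2|p-p_n|^2+\frac8{\mu\sqrt n}.
$$
The lemma follows because $8/\sqrt n\le\eta$. ∎

### A.4 Proof of Lemma 5.2

Write $a=m_{j-1}$, so that $m_j=q^2a$. Draw $E,E'\in\mathbb F^{m_j\times a}$ independently and uniformly, and let $\mathcal C_j=\{(s,Es+E'y):s,y\in\mathbb F^a\}$.

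For $(s,y)\ne0$, the word $Es+E'y$ is uniform. The probability that some such word has at least $6qa=6m_j/q$ zeros is at most
$$
q^{2a}\binom{q^2a}{6qa}q^{-6qa}\le q^{2a}(e/6)^{6qa}<\tfrac12.
$$
Outside this event, (S1) holds by linearity.

Let $\kappa'=a/5\ge\kappa$. The probability that some $\kappa'$ rows of $E'$ are linearly dependent is at most
$$
\binom{q^2a}{\kappa'}q^{\kappa'-a}\le(5e/q^2)^{\kappa'}<\tfrac12.
$$
Outside this event, $y$ can be chosen to prescribe any $\kappa'$ entries of the word, which gives (S2). Both properties therefore hold with positive probability. ∎
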